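\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\p}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dkl}{D_{\mathrm{KL}}}
\newcommand{\dtv}{D_{\mathrm{TV}}}
\newcommand{\dchi}{D_{\chi^2}}

\title{Importance Sampling and the Information Barrier: an Area Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Information barriers bound from below the sample size that importance sampling needs. We ask how much error such a barrier leaves unexplained, in total over all sample sizes. For a Poisson number of independent samples, the area between the error curve and the barrier curve on a logarithmic scale is exactly one, for every target that is absolutely continuous with respect to the proposal. The error here is half the worst mean absolute error over test functions with values in $[0,1]$. It follows that the exponential of the Kullback-Leibler divergence equals the geometric mean of the required expected sample size over all error levels. No concentration or moment condition is needed. Up to a constant multiple, no other $f$-divergence is a weighted area under this error curve. For deterministic sample sizes and the constant test function, the corresponding series exceeds the Kullback-Leibler divergence by an amount between $0$ and $\log(1+e^\gamma)=1.0228\ldots$, where $\gamma$ is Euler's constant. Both constants are optimal.
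\end{abstract}

\noindent\emph{Keywords:} Area Theorem; $f$-divergence; Fluctuation Theory; Importance Sampling; Sample Size.

\section{Introduction}

Fix a \emph{target} probability measure $\p$ and a \emph{proposal} probability measure $\Q$ on the same space, and assume only that the density $g=d\p/d\Q$ exists. Given independent samples $v^n$ from $\Q$, importance sampling replaces $\p$ by
\[
\pi^N:=\sum_{n=1}^N w^n\delta_{v^n},\qquad w^n:=g(v^n)/N .
\]
\citet{SA16} observed that $N$ weights of total mass close to one can carry only a limited $f$-divergence from the uniform weights. This gives an information barrier, which for the Kullback-Leibler divergence reads $\log N\gtrsim\dkl(\p\|\Q)$. The argument makes no use of the randomness of the sample. Our aim is to measure what it thereby misses.

We first describe the idea informally. Consider the error
\[
r_N:=\tfrac12E|\pi^N(1)-1|\in[0,1]
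\]
as a function of $\log N$. If it fell abruptly from one to zero at the barrier, the area under its graph would be $\dkl$. In general there is no abrupt fall, and the sample size needed for a given accuracy may be far above or far below $\exp(\dkl)$. The barrier argument nevertheless gives a curve that always lies below the error, namely $b(N):=\Q\{(g-N)_+\}$. The gap between the two curves is due to sampling fluctuations, and its shape depends on the whole distribution of $g$. We show that, for a Poisson number of samples, its \emph{area} does not depend on $\p$ and $\Q$ at all.

Precisely, let $r(t)$ be the analogue of $r_N$ when the number of samples is Poisson with mean $t$. The constant is then the worst test function with values in $[0,1]$. Theorem \ref{thm:poisson} states that
\begin{equation}\label{eq:intro}
\int_0^\infty\{r(t)-b(t)\}\frac{dt}{t}=1,\qquad
\int_0^\infty\{r(t)-\one_{t<1}\}\frac{dt}{t}=\dkl(\p\|\Q).
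\end{equation}
Deterministic sample sizes destroy the equality, but only by a bounded amount. Theorem \ref{thm:fixed} gives
\begin{equation}\label{eq:introfixed}
\dkl(\p\|\Q)\le\sum_{N=1}^\infty\frac{E|\pi^N(1)-1|}{2N}\le\dkl(\p\|\Q)+\log(1+e^\gamma),
\end{equation}
with optimal constants. Finally, although every $f$-divergence with $f(0)<\infty$ yields a barrier, Theorem \ref{thm:unique} shows that only the multiples of $\dkl$ satisfy the second identity in \eqref{eq:intro}, even if $dt/t$ is replaced by another measure.

We now review the closest work and outline the paper. \citet{CD18} showed that about $\exp(\dkl)$ samples are necessary and sufficient, provided that $\log g$ is concentrated under $\p$. \citet{APSS17} bounded the error of the autonormalized method by the $\chi^2$ divergence. \citet{BFMS26} proved that, along a sequence of problems, $\pi^N(1)$ is consistent if and only if $g/N\to0$ in $\p$-probability, a condition that $\dkl$ does not determine. \citet{BS26} bounded the sample size at each accuracy, up to constant factors, in terms of the tail of $g$ under $\p$. These results are inequalities or limit criteria. By contrast, \eqref{eq:intro} is an equality, and it gives $\exp(\dkl)$ a meaning as a sample size when $\log g$ is not concentrated. It is known that the series in \eqref{eq:introfixed} is finite exactly when $g\log g$ is integrable; see \citet{LQR11} and the work of Hechner discussed there. To our knowledge \eqref{eq:intro}, \eqref{eq:introfixed} and Theorem \ref{thm:unique} are new. Our tools are classical identities of fluctuation theory \citep{Kac54,Tak67,Ber96}, the extra head schemes of \citet{Lig02} and \citet{HP05}, and the exponential race used by \citet{LE18}. The name \emph{area theorem} is borrowed from coding theory \citep{AKB04}.

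Section \ref{sec:background} collects the facts that we need about the error. Section \ref{sec:barrier} introduces the barrier curve and proves three lemmas. Section \ref{sec:main} contains the main results, Section \ref{sec:examples} gives examples, and Section \ref{sec:conclusion} concludes.

\emph{Notation:} We write $\nu(\phi)=\int\phi\,d\nu$. The symbols $E$ and $\pr$ refer to the sampling and to any auxiliary randomness. We set $H_n=\sum_{j=1}^n1/j$, $H_0=0$ and $h(x)=-x\log x-(1-x)\log(1-x)$. Logarithms are natural and $0\log0=0$. The arguments $(\p\|\Q)$ of a divergence are usually omitted.

\section{Importance Sampling Background}\label{sec:background}

Let $S^N:=\sum_{n\le N}g(v^n)$, so that $\pi^N(1)=S^N/N$. This variable has mean one, and hence $r_N=E\{\pi^N(1)-1\}_+$. In particular $r_1=\dtv:=\Q(|g-1|)/2$. By the law of large numbers, $r_N\to0$.

Let $M$ be a unit rate Poisson process, independent of the samples. Importance sampling with \emph{budget} $t>0$ uses the unbiased approximation
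\[
\Pi^t:=\frac1t\sum_{n=1}^{M(t)}g(v^n)\delta_{v^n}.
\]
The barrier of \citet{SA16} is derived under the condition that the total mass is at most $1+\epsilon$. We record the expected amount by which this condition fails:
\[
r(t,\epsilon):=E\{\Pi^t(1)-1-\epsilon\}_+\quad(\epsilon\ge0),\qquad r(t):=r(t,0)=\tfrac12E|\Pi^t(1)-1| .
\]

\begin{proposition}\label{prop:basic}
For every measurable $\phi$ with $0\le\phi\le1$,
\[
E|\Pi^t(\phi)-\p(\phi)|\le2r(t),\qquad E|\pi^N(\phi)-\p(\phi)|\le2r(N).
\]
Moreover $r(\cdot,\epsilon)$ is continuous and non-increasing, with limit $1$ at zero and limit $0$ at infinity.
\end{proposition}

\begin{proof}
Mark each $v^n$ independently with probability $\phi(v^n)$. The contributions $Z$ and $Z'$ of the marked and unmarked samples to $\Pi^t(1)$ are independent, with means $\p(\phi)$ and $1-\p(\phi)$. The conditional mean of $Z$ given $M$ and the samples is $\Pi^t(\phi)$. Two applications of Jensen's inequality give
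\[
E|\Pi^t(\phi)-\p(\phi)|\le E|Z-\p(\phi)|\le E|Z+Z'-1|=2r(t).
\]
Next let $X_n=g(v^n)\phi(v^n)$. If $\varphi$ is convex on $[0,\infty)$, then $\varphi-\varphi(0)$ is superadditive, so $E\varphi(X_1)\le E\varphi(\sum_{n\le M(1)}X_n)$. Replacing $X_1,\ldots,X_N$ one at a time by independent copies of this Poisson sum gives $E|\pi^N(\phi)-\p(\phi)|\le E|\Pi^N(\phi)-\p(\phi)|$.

For $s<t$ we have $E\{\Pi^s(1)\mid\Pi^t(1)\}=\Pi^t(1)$, which gives monotonicity. Continuity holds because $\Pi^t(1)$ is continuous in $L^1$. The limits follow by bounded convergence from
\begin{equation}\label{eq:parity}
r(t,\epsilon)=E\{1+\epsilon-\Pi^t(1)\}_+-\epsilon,
\end{equation}
since almost surely $\Pi^t(1)\to0$ as $t\to0$ and $\Pi^t(1)\to1$ as $t\to\infty$.
\end{proof}

Thus $r(\cdot,\epsilon)$ is the survival function of a random variable with values in $(0,\infty)$. For deterministic sample sizes we need an explicit variable with survival function $r_N$. Let $U$ be uniform on $(0,1)$ and independent of everything else, and define
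\[
\tau:=\min\{n\ge1:S^n>n-1+U\}.
\]
This is a version of the randomized extra head scheme of \citet{HP05}. We prove the properties that we use.

\begin{proposition}\label{prop:tau}
We have $\pr(\tau>N)=r_N$, and $v^\tau$ has law $\p$. For $0<s<1$,
\begin{equation}\label{eq:pgf}
E(s^{\tau-1})=\int_0^\infty R_s(y)\,\Q(g>y)\,dy,
\end{equation}
where $R_s$ is the unique bounded measurable solution of
\begin{equation}\label{eq:R}
R_s(y)=1\quad(0\le y<1),\qquad R_s(y)=s\,\Q\{R_s(y-1+g)\}\quad(y\ge1).
\end{equation}
This solution is the limit of the iterates of \eqref{eq:R} started from $\one_{[0,1)}$.
\end{proposition}

\begin{proof}
Let $W_n=S^n-n$, $m_N=\max_{0\le n\le N}W_n$ and $m_N'=\max_{1\le n\le N}W_n$. The identity of \citet{Kac54}, valid for any random walk with integrable steps, states that $Em_N=\sum_{n=1}^NE(W_n)_+/n$. We have $m_N=(m'_N)_+$, and separating the first step gives $Em_N'=Em_{N-1}$. Since $\{\tau>N\}=\{U\ge1+m'_N\}$ and $m_N'\ge-1$,
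\[
\pr(\tau>N)=E(-m_N')_+=Em_N-Em_{N-1}=E(W_N)_+/N=r_N .
\]
In particular $\tau$ is almost surely finite.

Let $L_n=U-W_n$. On $\{\tau>n\}$ we have $\tau=n+1$ if and only if $g(v^{n+1})>L_n$, that is, if and only if $L_{n+1}<1$. Hence the densities $\rho_n$ of $L_n$ on the events $\{\tau>n\}$ are given by
\[
\rho_0=\one_{[0,1)},\qquad\rho_{n+1}(y)=\one_{y\ge1}\,\Q\{\rho_n(y-1+g)\}.
\]
For $0<s\le1$ put $R_s=\sum_{n\ge0}s^n\rho_n$. The partial sums are the iterates of \eqref{eq:R}, and by induction they are at most one. So $R_s$ solves \eqref{eq:R} and $R_s\le1$. For $s<1$ the iteration is a contraction in the supremum norm, which gives uniqueness. For any measurable set $B$,
\[
E(s^{\tau-1};v^\tau\in B)=\int_B\int_0^{g(v)}R_s(y)\,dy\,\Q(dv).
\]
Taking $B$ to be the whole space gives \eqref{eq:pgf}. Taking $s=1$ gives $\pr(v^\tau\in B)\le\p(B)$. Both sides are probability measures, so they agree.
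\end{proof}

\section{The Barrier Curve and $f$-divergences}\label{sec:barrier}

For a continuous convex function $f$ on $[0,\infty)$ with $f(1)=0$, the $f$-divergence is $D_f:=\Q(f\circ g)$. The choices $x\log x$, $(x-1)^2$ and $|x-1|/2$ give $\dkl$, $\dchi$ and $\dtv$. We call
\[
b(t):=\Q\{(g-t)_+\},\qquad t>0,
\]
the \emph{barrier curve}. It is well known that it determines every $f$-divergence \citep{SV16}. Indeed, let $Y$ have density $\Q(g>y)$ on $(0,\infty)$, as in \citet{GF24}. By Fubini's theorem,
\begin{equation}\label{eq:Y}
E\varphi(Y)=\Q\Bigl\{\int_0^g\varphi(y)\,dy\Bigr\}
\end{equation}
whenever the left side is defined. Therefore $D_f=f(0)+Ef'(Y)$, and
\begin{equation}\label{eq:Yfacts}
\pr(Y>t)=b(t),\qquad E\log Y=\dkl-1,\qquad \ell(\lambda):=Ee^{-\lambda Y}=\frac{\Q(1-e^{-\lambda g})}{\lambda}.
\end{equation}
The negative part of $\log Y$ is integrable, because the density of $Y$ is at most one.

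The first inequality below is Lemma 1 of \citet{SA16} for $f(x)=(x-N)_+$, averaged over the sample.

\begin{lemma}\label{lem:barrier}
We have $r_N\ge b(N)$ and $r(t,\epsilon)\ge b\{(1+\epsilon)t\}$. The first inequality holds for any joint law of the samples under which each has marginal law $\Q$.
\end{lemma}

\begin{proof}
For non-negative weights and $c>0$ we have $\sum_n(w^n-c)_+\le(\sum_nw^n-c)_+$. Take expectations, with $c=1$ and the weights of $\pi^N$, or with $c=1+\epsilon$ and the weights of $\Pi^t$.
\end{proof}

We shall compute areas by inverting transforms.

\begin{lemma}\label{lem:area}
\emph{(i)} Let $Z$ and $Z'$ take values in $(0,\infty)$, with $\pr(Z>t)\ge\pr(Z'>t)$ for all $t$. Let $q_Z,q_{Z'}:(0,1)\to(0,\infty)$ be the inverse functions of their Laplace transforms. Then
\[
\int_0^\infty\{\pr(Z>t)-\pr(Z'>t)\}\frac{dt}t=\int_0^1\log\frac{q_{Z'}(x)}{q_Z(x)}\,dx .
\]
\emph{(ii)} Let $Z$ take values in $\{0,1,\ldots\}$, with $\eta=\pr(Z=0)<1$. Let $s_Z:(\eta,1)\to(0,1)$ be the inverse function of $s\mapsto Es^Z$. Then
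\[
\sum_{N=1}^\infty\frac{\pr(Z\ge N)}N=EH_Z=-\int_\eta^1\log\{1-s_Z(x)\}\,dx .
\]
\end{lemma}

\begin{proof}
We have $Ee^{-qZ'}-Ee^{-qZ}=q\int_0^\infty e^{-qt}\{\pr(Z>t)-\pr(Z'>t)\}\,dt$. By Tonelli's theorem, both sides of (i) equal the measure of $\{(q,x):Ee^{-qZ}<x<Ee^{-qZ'}\}$ under $dx\,dq/q$. For (ii), use $H_n=\int_0^1(1-s^n)(1-s)^{-1}ds$. Both $EH_Z$ and the integral equal the measure of $\{(s,x)\in(0,1)^2:Es^Z<x\}$ under $dx\,ds/(1-s)$.
\end{proof}

The last lemma compares harmonic numbers with logarithms. Define
\[
G(x):=\int_0^x(H_{\lfloor y\rfloor}-\gamma-\log y)\,dy,\qquad C(x):=\int_1^x\frac{dy}{\lfloor y\rfloor+1}.
\]

\begin{lemma}\label{lem:harmonic}
We have $G(x)\ge0$ for $x\ge0$, and $G(x)-G(1)\le\log\{1+C(x)\}$ for $x\ge1$.
\end{lemma}

\begin{proof}
Recall that $0<H_j-\gamma-\log j<1/(2j)$ for integers $j\ge1$. Since $\sum_{i<j}H_i=j(H_j-1)$, we have $G(j)=j(H_j-\gamma-\log j)\in(0,1/2)$. Also $G(0)=0$, and $G$ is concave between consecutive integers. Hence $G\ge0$.

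On $(1,2)$ the two sides of the second inequality have derivatives $1-\gamma-\log x$ and $1/(1+x)$. The function $\log x+1/(1+x)$ increases from $1/2>1-\gamma$, so the inequality holds on $[1,2]$. For $j\le x\le j+1$ with $j\ge2$, we have $G(x)\le G(j)+1/(2j)\le3/4$. Then
\[
G(x)-G(1)\le\gamma-1/4<\log(3/2)\le\log\{1+C(x)\}.\qedhere
\]
\end{proof}

\section{Main Results. Area Theorems}\label{sec:main}

We begin with the exact identity. Its case $\epsilon=0$ is \eqref{eq:intro}.

\begin{theorem}[Area theorem: Poisson sample size]\label{thm:poisson}
For every $\p\ll\Q$ and every $\epsilon\ge0$,
\begin{align}
\int_0^\infty\bigl[r(t,\epsilon)-b\{(1+\epsilon)t\}\bigr]\frac{dt}t&=1-\epsilon\log(1+\epsilon)+\epsilon\log\epsilon,\label{eq:gap}\\
\int_0^\infty\{r(t,\epsilon)-\one_{t<1}\}\frac{dt}t&=\dkl-(1+\epsilon)\log(1+\epsilon)+\epsilon\log\epsilon.\label{eq:area}
\end{align}
Both identities remain valid when $\dkl=\infty$.
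\end{theorem}

\begin{proof}
Put $c=1+\epsilon$. The L\'evy process $X_t=ct-S^{M(t)}$ has no positive jumps. By \eqref{eq:Yfacts}, $Ee^{\lambda X_t}=e^{t\psi(\lambda)}$ with
\[
\psi(\lambda)=\lambda\{c-\ell(\lambda)\},
\]
and $\psi$ is an increasing bijection of $(0,\infty)$. Let $T_x=\inf\{t:X_t>x\}$. We use two classical facts about such processes \citep[Chapter VII, Theorem 1 and Corollary 3]{Ber96}. The first is $Ee^{-\psi(\lambda)T_x}=e^{-\lambda x}$. The second is Kendall's identity
\[
x\,\pr(X_t\in dx)\,dt=t\,\pr(T_x\in dt)\,dx
\]
between measures on $(0,\infty)^2$. Let $q=\psi(\lambda)$, multiply this identity by $e^{-qt}/t$, and integrate. We obtain
\[
\int_0^\infty e^{-qt}\,\frac{E(X_t)_+}{t}\,dt=\int_0^\infty e^{-\lambda x}\,dx=\frac1\lambda .
\]
By \eqref{eq:parity}, $E(X_t)_+/t=r(t,\epsilon)+\epsilon$. Hence, if $\sigma$ has survival function $r(\cdot,\epsilon)$,
\begin{equation}\label{eq:laplace}
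Ee^{-q\sigma}=1-q\int_0^\infty e^{-qt}r(t,\epsilon)\,dt=1+\epsilon-\frac q\lambda=\ell(\lambda).
\end{equation}
Writing $x=\ell(\lambda)$, this says that the inverse functions in Lemma \ref{lem:area} satisfy
\[
q_\sigma(x)=(c-x)\,q_Y(x),\qquad0<x<1 .
\]
Their ratio is free of $\p$ and $\Q$. The variable $Y/c$ has survival function $b(ct)\le r(t,\epsilon)$, and $q_{Y/c}=c\,q_Y$. By Lemma \ref{lem:area}(i), the left side of \eqref{eq:gap} is
\[
\int_0^1\log\frac c{c-x}\,dx=1-\epsilon\log c+\epsilon\log\epsilon .
\]
Adding $\int_0^\infty\{b(ct)-\one_{t<1}\}\,dt/t=E\log(Y/c)=\dkl-1-\log c$ gives \eqref{eq:area}.
\end{proof}

\begin{remark}\label{rem:geometric}
For an error level $x\in(0,1)$, let $t_*(x)=\inf\{t:r(t)\le x\}$ be the budget that is actually required. Let $t_b(x)=\inf\{t:b(t)\le x\}$ be the budget that the barrier shows to be necessary. These are the quantiles of $\sigma$ and $Y$, so \eqref{eq:intro} reads
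\[
\int_0^1\log\frac{t_*(x)}{t_b(x)}\,dx=1,\qquad\int_0^1\log t_*(x)\,dx=\dkl .
\]
In geometric mean over error levels, the required budget is $\exp(\dkl)$, and the barrier underestimates it by exactly the factor $e$.
\end{remark}

\begin{remark}
Minimizing $\dkl(\p\|\Q)$ over a family of proposals, as in the cross-entropy method \citep{RK04}, is the same as minimizing the area under $r$. Two proposals at the same finite divergence from the target have error curves that either coincide or cross. For a single test function $\phi\ge0$ with $0<\p(\phi)<\infty$, the theorem applies to the relative error after replacing $\p$ by $\phi\,\p/\p(\phi)$.
\end{remark}

We turn to deterministic sample sizes. Write
\[
A:=\sum_{N=1}^\infty\frac{r_N}N .
\]

\begin{theorem}[Area theorem: deterministic sample size]\label{thm:fixed}
Let $\p\ll\Q$ and $\alpha=\dtv$. If $\dkl=\infty$, then $A=\infty$. Otherwise
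\begin{equation}\label{eq:fixed}
\max\{0,\ \gamma\alpha-2h(\alpha)\}\le A-\dkl\le\gamma\alpha+h(\alpha).
\end{equation}
For each $\alpha\in(0,1)$, the upper bound is the supremum of $A-\dkl$ over pairs with $\dtv=\alpha$ and $\dkl<\infty$. Consequently \eqref{eq:introfixed} holds with optimal constants, and $A-\dkl\to\gamma$ uniformly as $\dtv\to1$.
\end{theorem}

\begin{proof}
If $\alpha=0$, then $A=\dkl=0$. So let $\alpha>0$ and put $\eta=1-\alpha=\Q\{\min(g,1)\}>0$. By Proposition \ref{prop:tau}, $A=EH_{\tau-1}$ and $\pr(\tau=1)=\eta$. Also $\pr(Y<1)=\eta$.

\emph{Step 1: $A\ge\dkl$.} Let $\Gamma_n$ be the arrival times of $M$. They are independent of the samples and of $\tau$. The number of $n$ with $\Gamma_n\le xg(v^n)$ is Poisson with mean $x$. So $\xi=\inf_n\Gamma_n/g(v^n)$ is a standard exponential variable, and
\[
\log g(v^\tau)\le\log\Gamma_\tau-\log\xi .
\]
Now $v^\tau$ has law $\p$, $E\log\Gamma_n=H_{n-1}-\gamma$ and $E\log\xi=-\gamma$. Taking expectations gives $\dkl\le EH_{\tau-1}=A$. From here on, assume $\dkl<\infty$.

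\emph{Step 2: an upper bound in terms of $J=\lfloor Y\rfloor$.} We claim that
\begin{equation}\label{eq:J}
A\le E\Bigl(H_J-\frac{\eta}{J+1};\,J\ge1\Bigr)+\alpha-\alpha\log\alpha .
\end{equation}
Replace $g$ by $\lfloor g+V\rfloor$, where $V$ is an independent uniform variable on $(0,1)$. The conditional mean of the new weight is $g$, so by Jensen's inequality no $r_N$ decreases. The values of $b$ at integers $j$ are unchanged, because $x\mapsto(x-j)_+$ is affine between consecutive integers. Hence $\alpha$ and the law of $J$ are unchanged. It therefore suffices to prove \eqref{eq:J} for integer-valued $g$.

In that case, for $0<z<1$ let
\[
F(z)=\Q(z^g),\qquad k(z)=Ez^J=\sum_{j\ge0}\Q(g>j)z^j=\frac{1-F(z)}{1-z},\qquad s=\frac z{F(z)} .
\]
The function $k$ increases from $\eta$ to $1$, and
\[
1-s=\frac{(1-z)\{1-k(z)\}}{F(z)}>0 .
\]
The function $y\mapsto z^{\lfloor y\rfloor}$ solves \eqref{eq:R}, so \eqref{eq:pgf} gives $Es^{\tau-1}=k(z)$. Apply Lemma \ref{lem:area}(ii) to $\tau-1$ and to $J$, with $x=k(z)$. This yields
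\[
A=EH_J-\int_\eta^1\log(1-x)\,dx+\int_0^1k'(z)\log F(z)\,dz .
\]
Here $-\int_\eta^1\log(1-x)\,dx=\alpha-\alpha\log\alpha$. Also $\log F(z)\le F(z)-1=-(1-z)k(z)\le-\eta(1-z)$, and $\int_0^1(1-z)k'(z)\,dz=E\{(J+1)^{-1};J\ge1\}$. This proves \eqref{eq:J}.

\emph{Step 3: the upper bound in \eqref{eq:fixed}.} We return to the original $g$. Let $\kappa=\eta-1-\log\eta$. Lemma \ref{lem:harmonic} and the inequality $\log y\le y-1$, used at $y=\eta\{1+C(x)\}$, give
\[
G(x)-G(1)-\eta C(x)\le\kappa\qquad(x\ge1).
\]
By \eqref{eq:Y}, it follows that
\begin{equation}\label{eq:above}
E\Bigl(H_J-\frac{\eta}{J+1};\,J\ge1\Bigr)\le E(\log Y;Y\ge1)+\gamma\alpha+\kappa\,\Q(g>1).
\end{equation}
Let $\bar g=\min(g,1)$. Again by \eqref{eq:Y},
\begin{equation}\label{eq:below}
E(\log Y;Y<1)=\Q(\bar g\log\bar g)-\eta .
\end{equation}
The function $\bar g\log(\bar g/\eta)-\bar g+\eta$ is non-negative, and it equals $\kappa$ on $\{g>1\}$. Integrating it against $\Q$ gives
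\[
\kappa\,\Q(g>1)\le E(\log Y;Y<1)+\eta-\eta\log\eta .
\]
Together with \eqref{eq:J} and \eqref{eq:above}, this shows that
\[
A\le E\log Y+1+\gamma\alpha+h(\alpha)=\dkl+\gamma\alpha+h(\alpha).
\]

\emph{Step 4: the remaining lower bound.} For $\theta>0$ let
\[
s=\frac{e^{-\theta}}{\Q(e^{-\theta g})}\in(0,1),\qquad x=Ee^{-\theta(Y-1)_+}.
\]
The map $\theta\mapsto x$ is a decreasing bijection from $(0,\infty)$ onto $(\eta,1)$. Denote its inverse by $\theta(x)$. The function $e^{-\theta(y-1)}$ is at least one on $[0,1)$ and satisfies the second equation in \eqref{eq:R}. By induction it dominates all the iterates, so $R_s(y)\le e^{-\theta(y-1)_+}$. By \eqref{eq:pgf}, $Es^{\tau-1}\le x$, that is, $s_{\tau-1}(x)\ge s$. Moreover,
\[
x=\eta+\int_0^\infty e^{-\theta y}\,\Q(g>y+1)\,dy\le\eta+\ell(\theta).
\]
Therefore
\[
1-s_{\tau-1}(x)\le-\log s=\theta+\log\{1-\theta\ell(\theta)\}\le\theta\{1-\ell(\theta)\}\le\theta\,(1-x+\eta).
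\]
Let $\xi'$ be a standard exponential variable independent of $Y$. Then $\pr\{Y>1,\ \xi'/(Y-1)>\theta\}=x-\eta$. So $\theta(\cdot)$ maps Lebesgue measure on $(\eta,1)$ to the law of $\xi'/(Y-1)$ restricted to $\{Y>1\}$. Lemma \ref{lem:area}(ii) now gives
\begin{align*}
A&\ge-\int_\eta^1\log\theta(x)\,dx-\int_\eta^1\log(1-x+\eta)\,dx\\
&=E\{\log(Y-1);Y>1\}+\gamma\alpha+\alpha+\eta\log\eta .
\end{align*}
On $(0,\infty)$ the density of $Y-1$ is at most $\Q(g>1)\le\eta$ and has mass $\alpha$. Since $\log(1+1/y)$ is decreasing,
\[
E\Bigl(\log\frac Y{Y-1};Y>1\Bigr)\le\eta\int_0^{\alpha/\eta}\log(1+1/y)\,dy=h(\alpha).
\]
By \eqref{eq:below}, $E(\log Y;Y>1)\ge\dkl-1+\eta$. Hence
\[
A\ge\dkl+\gamma\alpha-h(\alpha)+\eta\log\eta\ge\dkl+\gamma\alpha-2h(\alpha).
\]

\emph{Step 5: optimality.} Let $\Q(B)=1/m$ and $g'=m\one_B$. This pair has Kullback-Leibler divergence $\log m$ and total variation distance $1-1/m$. By \eqref{eq:fixed}, its series satisfies $A'=\log m+\gamma+o(1)$ as $m\to\infty$. Fix $\alpha\in(0,1)$. For large $m$ put $a=\alpha/(1-1/m)$ and $g=1-a+ag'$. Every $r_N$ is multiplied by $a$, so the new pair has $\dtv=\alpha$ and $A=aA'$. Direct computation gives
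\[
\dkl=(1-a)\log(1-a)+a\log(am)+o(1).
\]
Thus $A-\dkl\to\gamma\alpha+h(\alpha)$. The maximum of this expression is $\log(1+e^\gamma)$, attained at $\alpha=e^\gamma/(1+e^\gamma)$. The lower bound in \eqref{eq:introfixed} is attained when $\p=\Q$.
\end{proof}

The next result extends the theorem to a class of test functions, to the bias of the autonormalized method, and to dependent samples. Let $\widehat\pi^N=\pi^N/\pi^N(1)$, with uniform weights if $\pi^N(1)=0$. Define
\[
r_N^*:=\tfrac12\sup_{0\le\phi\le1}E|\pi^N(\phi)-\p(\phi)|,\qquad
\beta_N:=\sup_{0\le\phi\le1}|E\widehat\pi^N(\phi)-\p(\phi)| .
\]
Thus $\beta_N$ is the total variation distance from $\p$ of the law of one resampled particle.

\begin{corollary}\label{cor}
Suppose that $\dkl<\infty$.
\begin{enumerate}
\item $\dkl\le\sum_Nr_N^*/N\le\dkl+1+1/e$.
\item $\dkl-(1-\gamma)\le\sum_N\beta_N/N\le\dkl+\log(1+e^\gamma)$.
\item For each $N$ choose any joint law of $N$ samples with marginals $\Q$, and let $r_N'$ be the resulting value of $\frac12E|\pi^N(1)-1|$. Then $\sum_N(r_N-r_N')_+/N\le1$.
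\end{enumerate}
\end{corollary}

\begin{proof}
1. By Proposition \ref{prop:basic}, $r_N\le r_N^*\le r(N)$. Let $\sigma$ have survival function $r$, so that $E\log\sigma=\dkl$ by Theorem \ref{thm:poisson}. Then
\[
\sum_N\frac{r(N)}N\le E(1+\log\sigma;\sigma>1)\le\dkl+1+E(-\log\sigma-1)_+ .
\]
The last term is at most $1/e$, because $\pr(\sigma\le t)\le1-b(t)\le t$.

2. The identity $\p(\phi)-E\widehat\pi^N(\phi)=E[\{\pi^N(1)-1\}\widehat\pi^N(\phi)]$ gives $\beta_N\le r_N$. For the lower bound we argue as in \citet{BP23}. The set $B=\{g>N\}$ contains a sample with probability at most $N\Q(B)$, so $\beta_N\ge\p(B)-N\Q(B)=b(N)$. By \eqref{eq:Y} and Lemma \ref{lem:harmonic},
\[
\sum_N\frac{b(N)}N=EH_J=E\log Y+\gamma+\Q(G\circ g)\ge\dkl-1+\gamma .
\]

3. By Lemma \ref{lem:barrier}, both $r_N$ and $r_N'$ are at least $b(N)$. So the sum is at most $A-EH_J$. By \eqref{eq:J}, this is at most $\alpha-\alpha\log\alpha\le1$.
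\end{proof}

\begin{remark}
The third item limits the total gain that stratified, antithetic or randomized quasi-Monte Carlo points can bring when the weights are $g(v^n)/N$. Theorem \ref{thm:fixed} also bounds the running time of the exact sampler $v^\tau$, which uses only evaluations of $g$. Since $\log\tau\le H_{\tau-1}$, we have $E\log\tau\le\dkl+\log(1+e^\gamma)$. The mean of $\tau$ is infinite unless $\p=\Q$, because $r_N\ge r_1/N$.
\end{remark}

One might hope to recover other divergences by weighting the budgets differently. The last theorem shows that this is impossible.

\begin{theorem}[Uniqueness]\label{thm:unique}
Let $f$ be continuous and convex on $[0,\infty)$ with $f(1)=0$. Let $\mu$ be a non-negative Borel measure on $(0,\infty)$, and let $c_0\in\mathbb R$. Suppose that, for every pair $\p\ll\Q$ with bounded density,
\[
\int_0^\infty\{r(t)-\one_{t<1}\}\,\mu(dt)=D_f(\p\|\Q)+c_0,
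\]
with the integral converging absolutely. Then $c_0=0$, and for some $c\ge0$ we have $\mu(dt)=c\,dt/t$ and $D_f=c\,\dkl$.
\end{theorem}

\begin{proof}
Let $\zeta(t)=\min(t,t^{-1/2})$. When $\p=\Q$ we have $r(t)=e^{-t}$ for $t<1$, and $r(t)$ is of exact order $t^{-1/2}$ for $t\ge1$ by the central limit theorem. Absolute convergence therefore gives $\mu(\zeta)<\infty$.

Fix $x,x'>0$ and $0<a\le\min(1,x,x')/2$, and let $m\ge2$. Let the law of $g$ under $\Q$ put mass $a/x$ at $x$, spread mass $(1-a)/m$ uniformly over $(0,2m)$, and put the remaining mass at zero. This law has mean one. Let $r_x$ be its error curve, and define $r_{x'}$ in the same way. Subtracting the hypothesis for the two pairs gives
\begin{equation}\label{eq:linear}
\int(r_x-r_{x'})\,d\mu=a\Bigl\{\frac{f(x)-f(0)}x-\frac{f(x')-f(0)}{x'}\Bigr\}.
\end{equation}

We first let $m\to\infty$. Write $S^{M(t)}=xK+Z$. Here $K$ is Poisson with mean $at/x$, and $Z$ is an independent sum of $K'$ uniform variables on $(0,2m)$, where $K'$ is Poisson with mean $\lambda=(1-a)t/m$. By the local limit theorem, a sum of $j\ge1$ such variables has density at most $c_1/(m\sqrt j)$, with $c_1$ universal. Also
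\[
E(K'^{-1/2};K'\ge1)\le\min\{\lambda,(2/\lambda)^{1/2}\}.
\]
So the density of $Z$ on $\{K'\ge1\}$ is at most $2c_1m^{-1/2}\zeta(t)$. This also bounds the second derivative of $\chi(y)=E\{(t-y-Z)_+;K'\ge1\}$. As $xK$ has mean $at$ and variance $atx$, Taylor's formula gives
\[
|E\chi(xK)-\chi(at)|\le c_1\,atx\,m^{-1/2}\zeta(t).
\]
Define $\omega(y,a)=E(K/y-1)_+$ for $K$ Poisson with mean $ay$. Splitting $r_x(t)=E(t-xK-Z)_+/t$ according to whether $K'=0$, we get
\[
r_x(t)=e^{-\lambda}\{\omega(t/x,a)+1-a\}+\chi(at)/t+O\{m^{-1/2}\zeta(t)\}.
\]
Neither $\lambda$ nor $\chi$ depends on $x$. We have $a-ay\le\omega(y,a)\le a$ and $0\le\omega(y,a)\le(a/y)^{1/2}$, so $\omega(t/x,a)-\omega(t/x',a)=O\{\zeta(t)\}$. By dominated convergence in \eqref{eq:linear}, the integral
\begin{equation}\label{eq:omega}
\int\{\omega(t/x,a)-\omega(t/x',a)\}\,\mu(dt)
\end{equation}
is a linear function of $a$ for small $a$.

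We now expand in $a$. Let $\varphi(j)=(j-y)_+$ and let $\nabla$ be the forward difference. Then $\partial_a^i\omega=y^{i-1}E\nabla^i\varphi(K)$. The third difference is at most one in absolute value and vanishes for $j\le y-3$. So $|\partial_a^3\omega|\le y^2\pr(K>y-3)=O\{\zeta(y)\}$, uniformly in $a\le1/2$. Hence
\[
\omega(y,a)=a(1-y)_++\tfrac12a^2y\{(2-y)_+-2(1-y)_+\}+O\{a^3\zeta(y)\}.
\]
The coefficient of $a^2$ in \eqref{eq:omega} must vanish, for all $x$ and $x'$. In terms of $\Lambda(x)=\int t(x-t)_+\,\mu(dt)$, this means that for some constant $c$,
\[
\Lambda(2x)-2\Lambda(x)=cx^2\qquad(x>0).
\]
Equivalently, $\Lambda(2x)/(2x)-\Lambda(x)/x=cx/2$. Since $\mu(\zeta)<\infty$, we have $\Lambda(x)/x\to0$ as $x\to0$. Summing over $x/2,x/4,\ldots$ gives $\Lambda(x)=cx^2/2$. The distributional second derivative of $\Lambda$ is $t\,\mu(dt)$, so $\mu(dt)=c\,dt/t$ and $c\ge0$.

Theorem \ref{thm:poisson} now gives $D_f+c_0=c\,\dkl$ for bounded densities, and the case $\p=\Q$ gives $c_0=0$. Thus $f(x)-cx\log x$ integrates to zero against every two-point law with mean one. It is therefore a multiple of $x-1$, and $D_f=c\,\dkl$ for all pairs.
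\end{proof}

\begin{remark}
Theorem \ref{thm:unique} concerns $\epsilon=0$. For $\epsilon>0$, letting $\lambda\to0$ in \eqref{eq:laplace} gives
\[
\int_0^\infty r(t,\epsilon)\,dt=\frac{EY}{\epsilon}=\frac{1+\dchi}{2\epsilon}.
\]
So the two non-symmetric divergences studied by \citet{SA16} are, up to explicit constants, areas under the same curve, on the logarithmic and on the linear scale. The linear formula is a form of the Pollaczek-Khinchine mean value formula. Equation \eqref{eq:laplace} is also classical, as the transform of the time to ruin from zero capital, given ruin \citep{Tak67}.
\end{remark}

\section{Examples}\label{sec:examples}

We start with two cases where the series can be summed directly. Let $\Q$ be the standard exponential law and $g(x)=x$. Then $\dkl=1-\gamma$ and $r_N=N^Ne^{-N}/N!$. The terms $r_N/N$ are the probabilities of the critical Borel distribution, so $A=1$ and $A-\dkl=\gamma$. Next let $\p$ be $\Q$ conditioned on an event of probability $1/2$. Then $\dkl=\log2$, and the exact formula in Step 2 of the proof of Theorem \ref{thm:fixed} gives $A=\pi/4+(\log2)/2$. Here $A-\dkl\approx0.439$.

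Table \ref{table} applies Theorem \ref{thm:fixed} to the Gaussian families considered by \citet{SA16}. With a Poisson number of samples, the area is exactly the entry in the column $\dkl$.

\begin{table}[ht]
\centering
\caption{Bounds on $A$ from Theorem \ref{thm:fixed} for $\Q=N(0,1)$, rounded outwards.}\label{table}
\medskip
\begin{tabular}{lccc}
$\p$ & $\dkl$ & $\dtv$ & Interval containing $A$\\ \hline
$N(2,1)$ & $2$ & $0.683$ & $[2.00,\ 3.02]$\\
$N(3.5,1)$ & $6.125$ & $0.920$ & $[6.12,\ 6.94]$\\
$N(6,1)$ & $18$ & $0.997$ & $[18.53,\ 18.60]$\\
$N(0,10^{-9})$ & $9.862$ & $0.9999$ & $[10.43,\ 10.45]$\\
$N(0,25)$ & $10.391$ & $0.647$ & $[10.39,\ 11.42]$
\end{tabular}
\end{table}

The last two rows have similar divergences but describe very different problems. For $N(0,10^{-9})$ the density is bounded, and $\log g$ has standard deviation about $0.71$ under the target. For $N(0,25)$ we have $\dchi=\infty$, and $\log g$ has standard deviation $12\sqrt2\approx17$, which exceeds its mean. In the second case the error decays over many orders of magnitude of $N$, and $\exp(\dkl)$ is not a threshold. By Remark \ref{rem:geometric}, it is still the geometric mean of the required budget.

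\section{Conclusion}\label{sec:conclusion}

The rule that importance sampling needs about $\exp(\dkl)$ samples can fail at any given accuracy. With a Poisson number of samples it is exact in geometric mean over accuracies, and the sampling fluctuations that the information barrier ignores cost exactly a factor $e$. With deterministic sample sizes the corresponding area is determined up to a universal additive constant, which we have found exactly for the constant test function. Two questions remain open. We do not know the optimal constants in the first two items of Corollary \ref{cor}. For the autonormalized method we have treated only the bias, and we do not know whether its worst mean absolute error also has area $\dkl+O(1)$.

\begin{thebibliography}{17}

\bibitem[Agapiou et~al.(2017)]{APSS17}
Agapiou, S., Papaspiliopoulos, O., Sanz-Alonso, D. \& Stuart, A.~M. (2017).
Importance sampling: intrinsic dimension and computational cost. \emph{Statist. Sci.} \textbf{32}, 405--431.

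\bibitem[Ashikhmin et~al.(2004)]{AKB04}
Ashikhmin, A., Kramer, G. \& ten Brink, S. (2004).
Extrinsic information transfer functions: model and erasure channel properties. \emph{IEEE Trans. Inform. Theory} \textbf{50}, 2657--2673.

\bibitem[Beh et~al.(2026)]{BFMS26}
Beh, J., Flayac, E., Morio, J. \& Simatos, F. (2026).
Consistency considerations for rare-event importance sampling. arXiv:2611.10094.

\bibitem[Bertoin(1996)]{Ber96}
Bertoin, J. (1996). \emph{L\'evy Processes}. Cambridge University Press.

\bibitem[Block \& Polyanskiy(2023)]{BP23}
Block, A. \& Polyanskiy, Y. (2023).
The sample complexity of approximate rejection sampling with applications to smoothed online learning. In \emph{Proc. 36th Conference on Learning Theory}.

\bibitem[Block \& Shetty(2026)]{BS26}
Block, A. \& Shetty, A. (2026).
Partition function estimation under bounded $f$-divergence. arXiv:2602.23535.

\bibitem[Chatterjee \& Diaconis(2018)]{CD18}
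Chatterjee, S. \& Diaconis, P. (2018).
The sample size required in importance sampling. \emph{Ann. Appl. Probab.} \textbf{28}, 1099--1135.

\bibitem[Goc \& Flamich(2024)]{GF24}
Goc, D. \& Flamich, G. (2024).
On channel simulation with causal rejection samplers. arXiv:2401.16579.

\bibitem[Holroyd \& Peres(2005)]{HP05}
Holroyd, A.~E. \& Peres, Y. (2005).
Extra heads and invariant allocations. \emph{Ann. Probab.} \textbf{33}, 31--52.

\bibitem[Kac(1954)]{Kac54}
Kac, M. (1954).
Toeplitz matrices, translation kernels and a related problem in probability theory. \emph{Duke Math. J.} \textbf{21}, 501--509.

\bibitem[Li \& El Gamal(2018)]{LE18}
Li, C.~T. \& El Gamal, A. (2018).
Strong functional representation lemma and applications to coding theorems. \emph{IEEE Trans. Inform. Theory} \textbf{64}, 6967--6978.

\bibitem[Li et~al.(2011)]{LQR11}
Li, D., Qi, Y. \& Rosalsky, A. (2011).
A refinement of the Kolmogorov--Marcinkiewicz--Zygmund strong law of large numbers. \emph{J. Theoret. Probab.} \textbf{24}, 1130--1156.

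\bibitem[Liggett(2002)]{Lig02}
Liggett, T.~M. (2002).
Tagged particle distributions or how to choose a head at random. In \emph{In and Out of Equilibrium}. Birkh\"auser, pp. 133--162.

\bibitem[Rubinstein \& Kroese(2004)]{RK04}
Rubinstein, R.~Y. \& Kroese, D.~P. (2004). \emph{The Cross-Entropy Method}. Springer.

\bibitem[Sanz-Alonso(2016)]{SA16}
Sanz-Alonso, D. (2016).
Importance sampling and necessary sample size: an information theory approach. arXiv preprint, August 2016.

\bibitem[Sason \& Verd\'u(2016)]{SV16}
Sason, I. \& Verd\'u, S. (2016).
$f$-divergence inequalities. \emph{IEEE Trans. Inform. Theory} \textbf{62}, 5973--6006.

\bibitem[Tak\'acs(1967)]{Tak67}
Tak\'acs, L. (1967). \emph{Combinatorial Methods in the Theory of Stochastic Processes}. Wiley.

\end{thebibliography}

\end{document}
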